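# On the Limits of Linear Coding in Nonlinear Associative Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial mapping of degree $k\ge2$ is fitted by least squares to $n$ real keys and their outputs, each output having $m$ components. Poggio showed that an invertible linear coding of the keys leaves the optimal error unchanged. This paper determines, within absolute constant factors, how many dimensions must be kept in the worst case if the coding need not be invertible and may depend on the data. For $n>mk$ the answer is $\sqrt{mnD/(k+D)}$, where $D$ is the least positive integer with $\binom{k+D}{D}\ge n/m$. In this range there are explicit, exactly recallable data for which a coding with a small fraction of that dimension loses almost all of the output. For $n\le mk$ the answer is $(n-1)/k$ up to rounding. For fixed $m$ and $k$, the leading constant as $n\to\infty$ is found when $k=2$ or $k\ge6$.

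## 1. Introduction

In the associative memory of Poggio (1975), the columns of a real $r\times n$ matrix $X$ are keys and the columns of a real $m\times n$ matrix $Y$ are the signals to be recalled. The optimal error at degree $k$ is

$$e(X,Y)=\min_{\deg Q\le k}\|Y-Q(X)\|, \tag{1.1}$$

where the polynomial mapping $Q$ acts on each column and $\|\cdot\|$ is the sum of the squared entries. Theorem 5.1 of that paper states that $e(TX,Y)=e(X,Y)$ for a linear coding $T$, provided that $X$ can be recovered linearly from $TX$. Such a coding has at least $\operatorname{rank}X$ components.

The question studied here is how far invertibility can be relaxed. Call a linear map $T:\mathbb R^r\to\mathbb R^z$ *lossless* if $e(TX,Y)=e(X,Y)$. Let $z(X,Y)$ be the least dimension of a lossless coding. Let $Z(n,m,k)$ be its maximum over all $r$ and all data with at most $n$ keys. Throughout, $k\ge2$.

For generic keys any $z$ with $\binom{z+k}{k}\ge n$ is enough, so that $z=O(n^{1/k})$ at fixed degree. The worst case is quite different. Put

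$$D=\min\Big\{j\ge1:\binom{k+j}{j}\ge\frac nm\Big\},\qquad \Phi=\sqrt{\frac{mnD}{k+D}}. \tag{1.2}$$

The main result is

$$\Phi/16\le Z(n,m,k)\le61\,\Phi\qquad\text{for all }n>mk. \tag{1.3}$$

Thus $Z$ has order $\sqrt{mn}$ as long as $k=O(\log(n/m))$. It has order $\sqrt{mn/k}$ when $k=(n/m)^\alpha$ with fixed $0<\alpha<1$. For $n\le mk$ it lies between $\lfloor(n-1)/k\rfloor$ and $\lceil(n-1)/k\rceil$.

The closest earlier results concern matrices. If $n$ linear equations have a positive semidefinite solution, they have one of rank at most $\sqrt{2n}$ (Barvinok, 1995; Pataki, 1998). The same bound holds for unrestricted square matrices (Meshulam, 1989; see de Seguins Pazzis, 2011, for general fields). Rubei (2022) treats real symmetric matrices of constant rank, and her bound essentially contains the case $k=2$, $m=1$ of the present problem.

Applying the matrix bound to each index of the coefficient tensor gives $Z\le k\sqrt{2mn}$. This increases with $k$, whereas the true order decreases. I know of no earlier sharp bound for $k\ge3$. General projections of special point sets have been studied by Chiantini *et al.* (2022), among others, but there the projection is not adapted to an output.

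Section 2 constructs the example. Section 3 gives an upper bound independent of the degree, and Section 4 obtains the correct dependence on the degree. Section 5 treats $n\le mk$ and Section 6 the leading constants. Three classical theorems and two elementary inequalities are collected in the Appendix.

The space of functions induced on a finite set $\Delta$ by polynomials of degree at most $j$ is written $P_j(\Delta)$. A star denotes the adjoint, and a *form* is a homogeneous polynomial. The rows of the optimal estimate $\hat Y$ are the orthogonal projections of the rows of $Y$ on $P_k(X)$. Hence $T$ is lossless exactly when these projections lie in $P_k(TX)$, and in proving upper bounds I assume $Y=\hat Y$.

## 2. Data Which Resist Coding

**Lemma 2.1**

*Let $\Delta$ be a finite subset of a Euclidean space, let $u=\dim P_{k-1}(\Delta)-\dim P_{k-2}(\Delta)$, and let $1\le N\le mu$ be an integer. There are data with $(N+1)|\Delta|$ keys such that $Y\ne0$, $e(X,Y)=0$, and*

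$$e(TX,Y)\ge\Big(1-\frac zN\Big)\|Y\|\quad\text{for every linear }T\text{ of rank }z. \tag{2.1}$$

*Proof:* Let $W$ be the orthogonal complement of $P_{k-2}(\Delta)$ in $P_{k-1}(\Delta)$. Choose a linear isometry $U:\mathbb R^N\to(\mathbb R^\Delta)^m$ with image in $W^m$. Let $v^0,\dots,v^N\in\mathbb R^N$ be the vertices of a regular simplex, normalized by $\sum v^i=0$ and $\sum v^iv^{i*}=\mathrm{Id}$.

The keys are the pairs $(s,v^i)$ with $s\in\Delta$, and the outputs are $(Uv^i)(s)$. They are given by a polynomial which is linear in $v$ and of degree at most $k-1$ in $s$. Thus $e(X,Y)=0$, while $\|Y\|=N$.

Let $Q(s,v)$ have degree at most $k$ and factor through $T$. Its terms of degree at least two in $v$ have degree at most $k-2$ in $s$, so $U^*$ annihilates them. Therefore

$$U^*Q(\cdot,v)=q+Mv$$

for some vector $q$ and matrix $M$. If $T(0,p)=0$, then $Q(\cdot,p)=Q(\cdot,0)$ and so $Mp=0$. Hence $\dim\ker M\ge N-z$. Since $U^*$ is a contraction,

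$$\|Y-Q(X)\|\ge\sum_i|v^i-q-Mv^i|^2=\|\mathrm{Id}-M\|+(N+1)|q|^2\ge N-z.\qquad\square$$

Call $\Delta\subset\mathbb N^b$ a *lower set* if it is closed under decreasing coordinates. The function $\prod_i\binom{s_i}{\beta_i}$ vanishes on such a set when $\beta\notin\Delta$. For $\beta\in\Delta$ these functions have a unitriangular matrix of values. Consequently $u$ is the number of points of $\Delta$ with coordinate sum $k-1$.

**Theorem 2.1**

*If $n>mk$, there are data with at most $n$ keys, $Y\neq0$ and $e(X,Y)=0$, for which (2.1) holds with an integer $N\ge\Phi/16$. In particular $Z(n,m,k)\ge\Phi/16$.*

*Proof:* Let $\Delta_b$ consist of the points of $\mathbb N^b$ with coordinate sum at most $k-1$. For this set

$$u_b=\binom{k+b-2}{b-1},\qquad|\Delta_b|=\binom{k+b-1}{b}=\frac{k+b-1}{b}\,u_b .$$

Choose the largest $b$ with $u_b|\Delta_b|\le n/m$; the value $b=1$ qualifies. Then choose the largest integer $c$ with $c^2u_b|\Delta_b|\le n/m$. Maximality of $c$ gives

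$$mcu_b\ge\frac12\sqrt{\frac{mnb}{k+b-1}}.$$

If $8(b+1)>k$, then $b/(k+b-1)\ge1/15$. Otherwise maximality of $b$ and (A-2) give

$$\frac nm<\binom{k+b+1}{b+1}^2\le\binom{k+4b+4}{4b+4},$$

so that $D\le8b$ and $D/(k+D)\le 8b/(k+b-1)$. In both cases $mcu_b\ge\Phi/8$.

Let $\Delta$ be the union of $c$ copies of $\Delta_b$ on disjoint sets of coordinates. It is a lower set with $u=cu_b$ and $|\Delta|\le c|\Delta_b|$. If $mcu_b\ge2$, apply Lemma 2.1 with $N=mcu_b-1\ge\Phi/16$. This uses at most $mc^2u_b|\Delta_b|\le n$ keys. If $mcu_b=1$, then $\Phi\le8$, and two distinct keys with opposite nonzero outputs satisfy (2.1) with $N=1$. $\square$

## 3. Coding in Generic Coordinates

Replace each key $x$ by $(1,x)\in\mathbb R^\rho$, where $\rho=r+1$. Polynomials of degree at most $k$ become forms of degree $k$.

Let $\xi_1,\dots,\xi_\rho$ be a basis of the linear forms, and order monomials lexicographically with $\xi_\rho>\dots>\xi_1$. Let $B$ be the set of monomials of degree $k$ which are not the leading monomial of any form vanishing on the keys. Then $B$ induces a basis of $P_k(X)$, so $|B|\le n$.

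I choose the $\xi_i$ generically, so that the following conditions hold.

(G1) On every subset of the keys, and for every $j\le k$ and every $d$, the forms of degree $j$ in any $d$ of the variables induce a space of the largest dimension attainable with $d$ linear forms.

(G2) The set $B$ is closed under replacing a factor $\xi_j$ by $\xi_i$ with $i<j$.

The first consists of finitely many maximal rank conditions. The second is Theorem A-1.

Let $a$ be the largest index such that some member of $B$ has two factors, possibly equal, of index at least $a$. Let $G_d$ be the set of monomials $g$ in $\xi_1,\dots,\xi_d$ with $\xi_{d+1}g\in B$, and put $G_d=\emptyset$ for $d\ge\rho$. Sets of this kind underlie the partial elimination ideals of Green (1998). Write $z=z(X,Y)$.

**Lemma 3.1**

*If $d\ge a$, then $z\le d+m|G_d|$. The hypothesis $d\ge a$ holds whenever $|G_d|<d$.*

*Proof:* Let $d\ge a$. By (G2), a member of $B$ either involves only $\xi_1,\dots,\xi_d$ or equals $\xi_ig$ with $i>d$ and $g\in G_d$. Each row of $Y$ is therefore represented by

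$$F(\xi_1,\dots,\xi_d)+\sum_{g\in G_d}\ell_g\,g$$

with linear forms $\ell_g$. Altogether the $m$ rows use at most $d+m|G_d|$ affine functions of the original key. Their linear parts give a lossless coding.

If $d<a$, then (G2) puts $\xi_i\xi_1^{k-2}$ in $G_d$ for all $i\le d$. Hence $|G_d|\ge d$. $\square$

**Theorem 3.1**

*For all $n$, $m$ and $k\ge2$, one has $Z(n,m,k)\le\sqrt{2(m+1)n}$.*

*Proof:* The set $B$ contains the monomials $\xi_i\xi_j\xi_1^{k-2}$ with $j\le i\le a$. It also contains the monomials $\xi_{d+1}g$ with $d\ge a$ and $g\in G_d$. All are distinct. If $z\le a$, this gives $n\ge z^2/2$. Otherwise Lemma 3.1 gives

$$n\ge\frac{a^2}2+\sum_{d=a}^{z-1}\frac{z-d}m\ge\frac{a^2}2+\frac{(z-a)^2}{2m}\ge\frac{z^2}{2(m+1)}.\qquad\square$$

To go further one needs a better estimate of $|G_d|$. Fix $d<\rho$. Let $S=\mathbb R[\xi_1,\dots,\xi_d]$, and let $I\subset S$ be the ideal generated by the forms vanishing on the keys. Subscripts denote degrees. For a space $L$ of forms, $\partial L$ denotes the span of their first partial derivatives.

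**Lemma 3.2**

*Let $j\le k$, let $f\in\partial I_j$, and let $\ell$ be a linear form in all $\rho$ variables. Then $\ell f$ agrees on the keys with a member of $S_j$. Consequently*

$$|G_d|\le u:=\dim(S_{k-1}/\partial I_k). \tag{3.1}$$

*Proof:* It suffices to take $f=\partial_iF$ with $F\in I_j$. Replace $\xi_i$ by $\xi_i+\varepsilon\ell$. By (G1), evaluation of $S_j$ on the keys has constant rank near $\varepsilon=0$. There is therefore a smooth family $F_\varepsilon\in S_j$, with $F_0=F$, such that

$$F_\varepsilon(\xi_1,\dots,\xi_i+\varepsilon\ell,\dots,\xi_d)=0$$

on the keys. Differentiating at $\varepsilon=0$ proves the first assertion.

Suppose that a nonzero combination $f$ of members of $G_d$ lay in $\partial I_k$. Then $\xi_{d+1}f-F'$ would vanish on the keys for some $F'\in S_k$. Its leading monomial would be $\xi_{d+1}g$ with $g\in G_d$, contrary to the definition of $B$. $\square$

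## 4. The Dependence on the Degree

This section shows that a large value of $u$ in (3.1) requires many keys. Assume $u\ge1$ and $d=2w$. Define a homogeneous ideal $\mathfrak a\subset S$ by

$$\mathfrak a_i=\{f\in S_i:fS_{k-1-i}\subset\partial I_k\}\quad(i<k),\qquad\mathfrak a_i=S_i\quad(i\ge k),$$

and put $A=S/\mathfrak a$. Then $\dim A_{k-1}=u$. The construction does not depend on the basis of $S_1$. Moreover,

$$f\in I_j,\ j\le k\quad\Longrightarrow\quad f\in\mathfrak a\ \text{ and }\ \partial_if\in\mathfrak a\text{ for all }i. \tag{4.1}$$

Indeed, the identity $\sum_i\partial_i(\xi_if)=(d+k-1)f$ for $f\in I_{k-1}$ shows that $I_{k-1}\subset\partial I_k$. This gives the first claim. The second follows from $h\,\partial_if=\partial_i(hf)-f\,\partial_ih$ for $h\in S_{k-j}$. In particular $\dim A_i\le n$ for every $i$.

For an integer $\gamma\ge1$ put

$$\mu_\gamma(b,j)=\min\Big\{b\,\frac{j+\gamma}{\gamma},\ \binom{j+\gamma}{\gamma}\Big\}.$$

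**Lemma 4.1**

*For every $\gamma\ge1$:*

a) *$\dim A\ge\mu_\gamma(u,k-1)$;*

b) *any $b$ linearly independent elements of $A^w$ of degree $i<k$ generate a submodule of dimension at least $\mu_\gamma(b,k-1-i)$.*

*Proof:* I first show that a set of monomials which is closed under division, and has $b$ members of degree $j$, has at least $\mu_\gamma(b,j)$ members. By Theorem A-2 one may assume that it contains $b'=\min\{b,\binom{j+\gamma-1}{j}\}$ monomials of degree $j$ in the first $\gamma$ variables. Repeated use of (A-1) shows that their divisors number at least

$$b'\sum_{i=0}^j\binom{i+\gamma-1}{i}\Big/\binom{j+\gamma-1}{j}=b'\,\frac{j+\gamma}\gamma=\mu_\gamma(b,j).$$

Part a) follows by applying this to the monomials which are not leading monomials of $\mathfrak a$.

For b), introduce variables $\eta_1,\dots,\eta_d$, and let $\varphi$ run through a basis of the dual of $A_{k-1}$. Send $f\in A_i$ to the tuple of forms

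$$\varphi\big(f\cdot(\eta_1\xi_1+\dots+\eta_d\xi_d)^j\big)/j!,\qquad j=k-1-i .$$

This map is injective by the definition of $\mathfrak a$. It turns multiplication by $\xi_l$ into differentiation by $\eta_l$. The submodule thus becomes a space of tuples of polynomials closed under differentiation.

Assign to each nonzero tuple the position and the leading monomial of its first nonzero entry. The dimension of the space is the number of pairs so obtained. In each position the monomials form a set closed under division, and altogether at least $b$ of them have degree $j$. The result follows because $\mu_\gamma$ is subadditive in $b$. $\square$

Now choose a new basis of $S_1$. Let $S'$ and $S''$ be the polynomial rings on its first and last $w$ members, and put

$$J'_s=\mathfrak a\cap S'_s,\qquad J''_s=\mathfrak a\cap S''_s\qquad(0\le s<k).$$

A key is a common zero of $J'_s$ exactly when adjoining evaluation at that key does not raise the rank of the map $S'_s\to A_s$. The ranks of these two maps are maximal for a generic choice of $w$ linear forms. Choosing both halves of the basis generically, one may therefore assume that $J'_s$ and $J''_s$ have the same common zeros among the keys, for every $s$.

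Let $\nabla f\in A^w$ be the gradient of $f$ in the first $w$ variables, reduced modulo $\mathfrak a$. Let $M_s$ be the submodule generated by $\nabla J'_s$.

The next proof counts points by cutting with a form which is not a zero divisor. This device comes from lower bounds for Waring rank (Carlini *et al.*, 2012, 2015). Here the form is taken in one half of the variables and the gradient in the other.

**Lemma 4.2**

*For $1\le s<k$ one has $\dim M_s\le sn$.*

*Proof:* Let $X_0$ be the set of keys which are common zeros of $J'_s$, and hence of $J''_s$. Let $\mathfrak b\subset S$ be the homogeneous ideal of the remaining keys. Choose $t\in J''_s$ which vanishes at none of the remaining keys. Multiplication by $t$ is injective on $S/\mathfrak b$, so

$$\sum_{j\le k}\dim\big(S/(\mathfrak b+tS)\big)_j=\sum_{j\le k}\big[\dim(S/\mathfrak b)_j-\dim(S/\mathfrak b)_{j-s}\big]\le sn. \tag{4.2}$$

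Let $\mathfrak j=SJ'_s$. Since $\mathfrak j\subset\mathfrak a$, the map $\nabla$ is $S$-linear on $\mathfrak j$ and has image $M_s$. It vanishes in degrees above $k$.

Suppose that $j\le k$ and that $f\in\mathfrak j_j$ has the form $f=f_1+th$ with $f_1\in\mathfrak b_j$. Both $f$ and $t$ vanish on $X_0$, so $f_1$ vanishes on every key. For $i\le w$ one has $\partial_it=0$. Hence (4.1) and $t\in\mathfrak a$ give

$$\partial_if=\partial_if_1+t\,\partial_ih\in\mathfrak a .$$

Thus $\nabla f=0$. It follows that $\dim\nabla\mathfrak j_j\le\dim(S/(\mathfrak b+tS))_j$, and (4.2) completes the proof. $\square$

**Theorem 4.1**

*If $n>mk$, then $Z(n,m,k)\le61\,\Phi$.*

*Proof:* If $k<16D$, then $\Phi^2\ge mn/17$, and Theorem 3.1 gives $Z\le9\Phi$. Assume $k\ge16D$. Then

$$\Phi^2\ge\frac n{k+1}\ge1,\qquad m^2\le\frac{mnD}{k}\le\frac{17}{16}\Phi^2. \tag{4.3}$$

Take $w=\lceil29\Phi\rceil$ and $d=2w\le60\Phi$. If $d\ge\rho$ there is nothing to prove. Otherwise it suffices to show that $u<\Phi/m$, because (3.1) and Lemma 3.1 then give $z\le d+\Phi$. Suppose on the contrary that $u\ge\Phi/m$.

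Put $\sigma_s=\binom{w+s-1}s$ and $\delta_s=\dim J'_s/\sigma_s$, so that $\delta_0=0$. The kernel $L$ of $\nabla$ on $J'_s$ satisfies $\partial L\subset J'_{s-1}$. By (A-1), $\dim L\le\sigma_s\delta_{s-1}$, whence

$$\dim\nabla J'_s\ge\sigma_s(\delta_s-\delta_{s-1}). \tag{4.4}$$

Also

$$\sigma_s\ge w^2s^3(s+1)/48\qquad(s\ge2). \tag{4.5}$$

This is clear for $s=2$. The induction step follows from $(s+2)(1+1/s)^3\le s+12\le s+w$.

For $s_0=\lfloor k/2\rfloor\ge8$, (4.3) and (4.5) give $\sigma_{s_0}\ge w^2(k+1)>2n$. Since $\dim A_{s_0}\le n$, it follows that $\delta_{s_0}>1/2$. The numbers $1/(2s(s+1))$, $s\ge1$, have sum $1/2$. Hence for some $1\le s\le k/2$,

$$\delta_s-\delta_{s-1}\ge\frac1{2s(s+1)} .$$

a) Suppose $s=1$. The gradients of $J'_1$ include at least $w/4$ independent constant vectors, so $\dim M_1\ge(w/4)\dim A$. By (1.2) and (4.3),

$$u\,\frac{k-1+D}D\ge\frac n{2\Phi},\qquad\binom{k-1+D}D\ge\frac k{k+D}\cdot\frac nm\ge\frac n{2\Phi}.$$

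Lemma 4.1a with $\gamma=D$ now gives $\dim M_1\ge wn/(8\Phi)>n$. This contradicts Lemma 4.2.

b) Suppose $s\ge2$. By (4.4) and (4.5), $\nabla J'_s$ has dimension $b\ge w^2s^2/96$. Its elements have degree $s-1$. Put $j=k-s\ge k/2\ge8D$ and $\gamma=4Dms$. By (4.3),

$$b\,\frac{j+\gamma}\gamma\ge\frac{s\,w^2k}{768\,mD}\ge\frac{841}{816}\,sn>sn .$$

Next, (A-2) gives

$$\binom{j+4D}{4D}\ge\binom{j+D}D^2\ge\binom{2j+D}D+1\ge\frac nm+1 .$$

The middle step holds because $(1+j/i)^2>1+2j/i$ for $1\le i\le D$. The polynomial $\binom{j+x}j-1$ in $x$ has nonnegative coefficients and no constant term. Multiplying its argument $4D$ by $ms$ therefore gives $\binom{j+\gamma}\gamma>sn$.

By Lemma 4.1b, $\dim M_s>sn$. This again contradicts Lemma 4.2. $\square$

Theorems 2.1 and 4.1 together prove (1.3).

## 5. Codings Independent of the Output

When $n\le mk$, knowledge of $Y$ saves at most one dimension in the worst case. The last step of the next proof is the standard partition argument for Segre's bound (see Nagel and Trok, 2020).

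**Lemma 5.1**

*Let $\rho\ge2$. Take at most $k(\rho-2)+1$ vectors in $\mathbb R^\rho$ and a linear hyperplane $H$ containing none of them. For a subspace $E$, let $h(E)$ be the dimension of the space of functions induced on the vectors by the forms of degree $k$ which are constant along $E$. Then $h(\mathbb Rp)=h(0)$ for some nonzero $p\in H$.*

*Proof:* Use induction on $\rho$; the case $\rho=2$ is immediate. Discarding zero vectors and all but one of several proportional vectors does not change $h$. I do so whenever necessary.

Suppose first that a subspace $L$ of dimension $l+1$, with $1\le l\le\rho-2$, contains at least $kl+1$ of the vectors. Choose a generic hyperplane $E$ of $L$, so that $E\not\subset H$ and $h(E)$ is maximal among hyperplanes of $L$. At most $k(\rho-l-2)+1$ vectors remain in $\mathbb R^\rho/E$. By induction there is $p\notin E$ with $h(E+\mathbb Rp)=h(E)$. Adding an element of $E$, one may assume $p\in H$.

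For hyperplanes $E'$ of $L$ near $E$, semicontinuity of rank gives $h(E'+\mathbb Rp)\ge h(E)\ge h(E')$. Hence the forms constant along $E'$ induce the same functions as those constant along $E'+\mathbb Rp$. They include $\ell^k$ for every linear form $\ell$ vanishing on $E'$. As $E'$ varies, these $\ell$ cover a nonempty open set, so their powers span all forms of degree $k$. Thus $h(\mathbb Rp)=h(0)$.

If there is no such $L$, choose $p\in H$ outside every proper subspace spanned by some of the vectors. In $\mathbb R^\rho/\mathbb Rp$, every subspace of dimension $l+1$ then contains at most $kl+1$ of their images. Fix one image $x$. By Theorem A-3, the others split into $k$ sets, each linearly independent modulo $x$. For each set choose a linear form which vanishes on it and equals $1$ at $x$. The product of these forms is the indicator of $x$. Hence all functions on the vectors are obtained. $\square$

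**Theorem 5.1**

*Any $n$ keys have a linear coding of dimension at most $\lceil(n-1)/k\rceil$ which is lossless for every $Y$. If $n\le mk$, then*

$$\lfloor(n-1)/k\rfloor\le Z(n,m,k)\le\lceil(n-1)/k\rceil .$$

*Proof:* Apply Lemma 5.1 to the vectors $(1,x)$, with $H=\{0\}\times\mathbb R^r$. As long as $n\le k(r-1)+1$, it removes one dimension without changing $P_k(X)$. This proves the first assertion.

For the lower bound let $N=\lfloor(n-1)/k\rfloor\le m$. Take the keys $te_i\in\mathbb R^N$, with $t=0,\dots,k$, and let each output be its key padded with zeros. An exact estimator of degree at most $k$ is determined on every axis. Its derivative at the origin therefore has rank $N$, so it cannot factor through fewer dimensions. $\square$

## 6. The Leading Constant

**Theorem 6.1**

a) *For all $m$ and $n$,*

$$\sqrt{2(m+1)n}-3(m+1)\le Z(n,m,2)\le\sqrt{2(m+1)n}.$$

b) *For fixed $m$ and $k\ge3$, one has $Z(n,m,k)\ge(1-o(1))\sqrt{2mn}$ as $n\to\infty$. This holds already for keys with entries $0$ and $1$.*

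c) *For fixed $m$ and $k\ge6$, one has $Z(n,m,k)=(1+o(1))\sqrt{2mn}$.*

*Proof:* The examples follow the triangular pattern of the extremal matrix spaces mentioned in Section 1. If the keys form a lower set containing a point $\alpha$ of coordinate sum $k$, an iterated difference determines the coefficient of $x^\alpha$ in every exact estimator $Q$. If $Q$ factors through $T$, then $\partial_pQ=0$ for all $p\in\ker T$.

a) Use variables $s_j$ and $v_{j\nu}$, with $j\le c$ and $\nu\le m$. Let output $\nu$ be $\sum_js_jv_{j\nu}$. As keys take the exponent vectors of all divisors of $s_is_j$ and $s_iv_{j\nu}$ with $i\le j$. There are $1+(m+1)c(c+3)/2$ of them.

Let $p\ne0$. If $p$ has a nonzero $v$-coordinate, choose one, $p(v_{j\nu})$, with $j$ least. It equals the coefficient of $s_j$ in $\partial_pQ_\nu$. Otherwise choose the largest $j$ with $p(s_j)\ne0$. This number is the coefficient of $v_{j1}$ in $\partial_pQ_1$. In either case $\partial_pQ\ne0$, so $z(X,Y)=(m+1)c$.

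Taking $c=\lfloor\sqrt{2n/(m+1)}\rfloor-2$ gives the lower bound, which is trivial if $c\le0$. The upper bound is Theorem 3.1.

b) Let $g_1,\dots,g_c$ be distinct squarefree monomials of degree $k-1$ in $O(c^{1/(k-1)})$ variables $s_i$. Let output $\nu$ be $\sum_jg_jv_{j\nu}$. As keys take the exponent vectors of the divisors of $g_iv_{j\nu}$ with $i\le j$. They number

$$mc^2/2+O\big(c^{2-1/(k-1)}\big).$$

The first argument in a), with $g_j$ in place of $s_j$, shows that $\partial_pQ\ne0$ for every nonzero $p$ in the $v$-directions. Thus $z(X,Y)\ge mc$.

c) Replace the keys by their images under a shortest lossless coding. Then $\rho=z+1=O(\sqrt n)$. Use the notation of Section 3 with $d=\lceil n^{3/8}\rceil$; one may assume $d<\rho$. Put $h=\dim P_2(X)$. I first claim that

$$|B\cap S|\ge h-O(n^{7/8}). \tag{6.1}$$

The space $I_3$ has codimension at most $n$ in $S_3$. By (A-1), $\partial I_3$ has codimension at most $3n/d$ in $S_2$. Let $X_0$ be the set of keys at which all of $\partial I_3$ vanishes. Then $S_2$ induces on $X_0$ a space of dimension at most $3n/d$. By (G1), so do the quadratic forms in any $d$ of the variables. All pairs of variables are covered by $O(\rho^2/d^2)$ such sets. Therefore

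$$\dim P_2(X_0)=O(n^2/d^3)=O(n^{7/8}).$$

Choose $t\in\partial I_3$ which vanishes at no key outside $X_0$. By (G1), $\xi_1$ vanishes at no key. For any linear forms $\ell$ and $\ell'$, Lemma 3.2 shows that $\xi_1^{k-6}(t\ell)(t\ell')$ agrees on the keys with a member of $S_k$. Hence

$$\dim S_k/I_k\ge\dim P_2(X\setminus X_0)\ge h-O(n^{7/8}).$$

For the lexicographic order the left side equals $|B\cap S|$. This proves (6.1).

If $z\le a$, then $n\ge z^2/2$ as in Theorem 3.1, and nothing more is needed. Otherwise consider the indices $i\ge0$ for which $l_i=z-mi>a$. Lemma 3.1 gives $|G_{l_i-1}|\ge i+1$, so one can choose distinct monomials $g_i\in G_{l_i-1}$. Let $j_i$ be the largest index occurring in $g_i$.

By (G2), the monomials $\xi_lg_i$ with $\max(j_i,d)<l\le l_i$ lie in $B\setminus S$. They are distinct, so

$$|B\setminus S|\ge\sum_i(l_i-j_i-d).$$

The monomials $\xi_{l_i}\xi_j$ with $j\le j_i$, and $\xi_l\xi_j$ with $j\le l\le a$, become distinct members of $B$ on multiplication by $\xi_1^{k-2}$. They are thus independent on the keys, and $h\ge a^2/2+\sum_ij_i$.

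Combining these estimates with (6.1) and $dz=O(n^{7/8})$ gives

$$n+O(n^{7/8})\ge\frac{a^2}2+\sum_il_i\ge\frac{a^2}2+\frac{z^2-a^2}{2m}\ge\frac{z^2}{2m}.$$

Together with b), this proves c). $\square$

## 7. Conclusion

For $n>mk$, every set of data has a lossless linear coding of dimension at most $61\Phi$. For the data of Theorem 2.1, which are recalled exactly before coding, a coding of dimension $z$ leaves at least the fraction $1-16z/\Phi$ of $\|Y\|$ as error. The attainable improvement of Poggio's coding theorem is thus known within an absolute factor. Allowing an additional error of any fixed fraction of $\|Y\|$, less than one, does not change its order.

For a single output the worst-case dimension is asymptotic to $2\sqrt n$ at degree two and to $\sqrt{2n}$ at every fixed degree from six on. I have not determined the leading constant for $k=3,4,5$. There Theorems 3.1 and 6.1b leave a factor $\sqrt{1+1/m}$. The upper bounds concern exact real arithmetic and do not control the size of the coefficients.

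## Appendix

The following theorems are used without proof.

**Theorem A-1** (Galligo; see Eisenbud, 1995, Section 15.9)

*Fix a homogeneous ideal in a polynomial ring over a field of characteristic zero, and a monomial order. For all linear coordinates in a nonempty Zariski open set, the leading monomials of the ideal form a set closed under replacing a factor by a larger variable.*

**Theorem A-2** (Macaulay, 1927)

*Suppose that a set of monomials is closed under division and has $b_i$ members of degree $i$. Take, for each $i$, the $b_i$ smallest monomials of degree $i$ in the lexicographic order of Section 3. The resulting set is again closed under division.*

**Theorem A-3** (Rado–Horn; Horn, 1955)

*A finite family of vectors can be partitioned into $k$ linearly independent, possibly empty, sets if every subfamily spanning a space of dimension $l$ has at most $kl$ members.*

Two elementary inequalities are also needed. Let $L$ be a space of forms of degree $s\ge1$ in $w$ variables. Then

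$$\dim\partial L\Big/\binom{w+s-2}{s-1}\ \ge\ \dim L\Big/\binom{w+s-1}{s}. \tag{A-1}$$

Passing to leading monomials reduces this to a count of monomials and their divisors. Give the pair $(\xi_l\xi^\beta,\xi^\beta)$ weight $\beta_l+1$. Each monomial of degree $s$ carries total weight $s$, and each divisor carries at most $w+s-1$. This proves (A-1).

Secondly, for positive integers $b$ and $j$ with $8b\le j$,

$$\binom{j+4b}{4b}=\prod_{i=1}^{4b}\Big(1+\frac ji\Big)\ge\prod_{i=1}^b\Big(1+\frac j{4i}\Big)^4\ge\binom{j+b}b^2, \tag{A-2}$$

because $(1+x/4)^2\ge1+x$ for $x\ge8$.

## References

Barvinok, A. I.: Problems of distance geometry and convex properties of quadratic maps. Discrete Comput. Geom. **13**, 189 (1995)

Carlini, E., Catalisano, M. V., Geramita, A. V.: The solution to the Waring problem for monomials and the sum of coprime monomials. J. Algebra **370**, 5 (2012)

Carlini, E., Catalisano, M. V., Chiantini, L., Geramita, A. V., Woo, Y.: Symmetric tensors: rank, Strassen's conjecture and e-computability. arXiv:1506.03176 (2015)

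Chiantini, L., Farnik, Ł., Favacchio, G., Harbourne, B., Migliore, J., Szemberg, T., Szpond, J.: Configurations of points in projective space and their projections. arXiv:2209.04820 (2022)

de Seguins Pazzis, C.: Large affine spaces of matrices with rank bounded below. arXiv:1102.4027 (2011)

Eisenbud, D.: Commutative algebra with a view toward algebraic geometry. New York: Springer 1995

Green, M.: Generic initial ideals. In: Six lectures on commutative algebra. Basel: Birkhäuser 1998

Horn, A.: A characterization of unions of linearly independent sets. J. London Math. Soc. **30**, 494 (1955)

Macaulay, F. S.: Some properties of enumeration in the theory of modular systems. Proc. London Math. Soc. **26**, 531 (1927)

Meshulam, R.: On two extremal matrix problems. Linear Algebra Appl. **114/115**, 261 (1989)

Nagel, U., Trok, B.: Segre's regularity bound for fat point schemes. Ann. Sc. Norm. Super. Pisa Cl. Sci. **20**, 217 (2020)

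Pataki, G.: On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res. **23**, 339 (1998)

Poggio, T.: On optimal nonlinear associative recall. Biol. Cybernetics **19**, 201 (1975)

Rubei, E.: Affine subspaces of matrices with constant rank. Linear Algebra Appl. **644**, 259 (2022)
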